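# A temperature-independent lower bound on rule use in the frozen phase of the weighted Random Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-annealed theory of the Random Language Model predicts that, below the freezing point $x_c=1/8$, new rules enter a corpus with a Heaps exponent that vanishes with the temperature $x$. We prove a lower bound that limits how far this prediction can be extended. We treat the weighted model with $N$ hidden symbols and a deterministic surface layer, in which a branching process draws the tree and the Gibbs measure then labels it. For every $0<x<1/8$ and $\kappa<\gamma\le3$, a corpus of $N^\gamma$ sentences contains at least $N^{\rho(\gamma-\kappa)-o(1)}$ distinct rules with high probability. Here $\rho$ is the curve that the theory assigns to the critical point, and $\kappa$ depends only on the mean sentence length ($\kappa<0.015$ for mean length 15). For sentences whose trees contain no large repeats we also prove the upper bound $N^{\rho(\gamma)+o(1)}$, corresponding bounds on the rank-frequency curve of rules, and that a derivation has entropy $o(\log N)$ given its tree.

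## I. Introduction

Heaps' law and Zipf's law describe how quickly a text produces new items, and how rare those items are [1,2]. The Random Language Model (RLM) [3] asks whether such laws hold for a typical context-free grammar with random weights.

Ref. [4] argued that the model has no transition at a finite number $N$ of hidden symbols. Refs. [5,6] took $N\to\infty$ at fixed $x=\tilde\epsilon_d\log N$, where $\tilde\epsilon_d$ is the grammar temperature. They found a freezing transition at $x_c=1/8$, inherited from the Random Energy Model (REM) [7]. Ref. [8] has since used this connection to study learning.

A central prediction of De Giuli [6] concerns the number $p$ of distinct hidden rules in a corpus of length $\ell$. With $a=\sqrt{8x}<1$ and $\Theta\propto\ell/N$, it reads

$$\frac pN\simeq a\,\Theta^{a}e^{-\tilde\epsilon_d(\log\Theta)^2}\,\frac{\Gamma(1-a_R)}{a_R},\qquad a_R=a-2\tilde\epsilon_d\log\Theta. \tag{1}$$

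Define the increasing function

$$\rho(\gamma)=\begin{cases}\gamma, & 0\le\gamma\le1,\\ \gamma-(\gamma-1)^2/8, & 1\le\gamma\le3.\end{cases}$$

For $\ell=N^\gamma$ with $1<\gamma\le3$, Eq. (1) gives $p=N^{\rho(1+a(\gamma-1))+o(1)}$. It is derived for the weighted model (model W) in a semi-annealed approximation, and Ref. [6] leaves the quenched problem open.

The closest rigorous work concerns generalized REMs. Ref. [9] found the free energy of nonhierarchical models, with one constraint for each subset of coordinates. Ref. [10] showed that Gaussian positivity probabilities appear when several levels freeze together. Both treat a fixed number of independent energy arrays. In the RLM one array is shared by all branches of all sentences, and rule use depends on events of polynomially small probability.

Here we show that in model W the quenched $p$ is bounded below, up to a small shift of $\gamma$, by Eq. (1) with $a$ replaced by 1. Rules of low weight are used even at very low temperature, because each tree has its own ground state.

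Several ideas are borrowed. The sticking of exponents at their critical values is familiar from polymers on trees [11]. Second moments under a barrier go back to Ref. [12], and conditioning on a planted solution is used as in Ref. [13]. That a fluctuating latent variable, here the tree, can produce Zipf-like statistics was observed in Ref. [14].

### A. Roadmap

We first define the model and state the main result. Section II explains the mechanism heuristically. Section III sets up the moment estimates. We use them to obtain the free energy and entropy in Section IV, and the Heaps and Zipf curves in Section V. The longer proofs are in the Appendices.

### B. Model definition

Write $\lambda=\log N$. A *shape* $T$ is a finite ordered binary tree. Its vertices are *sites*, and its $n$ internal vertices are *branches*. Sites are addressed by left/right words, and we identify $T$ with its set of branches.

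A *derivation* $\sigma$ labels the $2n+1$ sites by symbols in $\{1,\dots,N\}$, with label 1 at the root. At a branch $v$ it uses the rule $r_v(\sigma)$, the triple of labels of $v$ and its two children.

The grammar consists of $N^3$ independent centered Gaussians $X_r$ of variance $\lambda/(2x)$. Each hidden symbol emits its own word with weight one. A sentence is generated by drawing $T$ with probability $p_E^{n+1}(1-p_E)^n$, and then $\sigma$ from

$$\mu_T(\sigma)\propto\exp\sum_{v\in T}X_{r_v(\sigma)} .$$

Sentences are independent given the grammar. This is model W as defined in Sec. I B of Ref. [6], with a deterministic surface layer.

Let $v$ be a descendant of a site $u$, possibly $u$ itself. We call $v$ an *echo below $u$* if the left/right word leading from $u$ to $v$ can also be followed from another site. A shape is *irregular* if $n\le\lambda\log\lambda$ and every site has at most $\lambda^{1/4}$ echoes below it.

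Almost all shapes of each size $n\le\lambda\log\lambda$ are irregular (Lemma 4). Larger shapes are absent from a corpus of polynomial size with high probability, since $n$ has an exponential tail. Let $p_{\rm irr}\le p$ be the number of distinct rules in the sentences of irregular shape.

### C. Main result

Throughout, $0<x<1/8$ and $1/2<p_E<1$ are fixed, and

$$\kappa=-12\log\,[4p_E(1-p_E)].$$

"With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Let $\kappa<\gamma\le3$ and $\delta>0$. In a corpus of $\lceil N^\gamma\rceil$ sentences, with high probability,*

$$N^{\rho(\gamma-\kappa)-\delta}\le p_{\rm irr}\le N^{\rho(\gamma)+\delta}.$$

*In particular, $p\ge N^{\rho(\gamma-\kappa)-\delta}$.*

This corpus has length $N^{\gamma+o(1)}$. Hence Eq. (1) is too small by a power of $N$ whenever $1+\kappa/(1-a)<\gamma\le3$.

For example, the mean sentence length 15 quoted in Ref. [6] corresponds to $p_E=15/29$ and $\kappa\approx0.0143$. At $x=1/32$ and $\gamma=2$, Eq. (1) gives the exponent $1.469$. The exponents in Theorem 1 are $1.864$ and $1.875$, at every $x<1/8$. The gap between them closes as $p_E\to1/2$.

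## II. Connection to the Random Energy Model

We measure weights in units of the critical temperature:

$$\xi_r=aX_r-4\lambda,\qquad \beta=1/a>1 .$$

The law of $\xi_r$ does not depend on $x$. Its density is

$$N^{-2}e^{-z}\phi(z),\qquad \phi(z)=(8\pi\lambda)^{-1/2}e^{-z^2/8\lambda}. \tag{2}$$

For a vector $z$, write $z(A)=\sum_{v\in A}z_v$. The *profile* of $\sigma$ is $\xi^\sigma=(\xi_{r_v(\sigma)})_{v\in T}$. With $H(\sigma)=\xi^\sigma(T)$ we have

$$\mu_T(\sigma)=e^{\beta H(\sigma)}/Z_T,\qquad Z_T=\sum_\sigma e^{\beta H(\sigma)} .$$

The rest of this section is heuristic. The best rule with a given head typically has $\xi\approx0$, and about $N^{1+s-s^2/8}$ rules have $\xi\approx-s\lambda$. If each head were a separate REM, such a rule would have frequency $N^{-1-s/a}$. This reproduces Eq. (1).

In model W, however, a deficit at one branch can be repaid by a surplus in the subtrees below it. The factors $e^{-z}$ in Eq. (2) cancel in this exchange. The factors $\phi$ cost little for a surplus spread over many branches, so the only remaining cost is $\phi(s\lambda)\approx N^{-s^2/8}$. This should be the fraction of large shapes whose ground state uses a rule of deficit $s\lambda$.

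If different shapes select different rules, each such rule then has frequency $N^{-1-s}$, whatever the temperature. To prove this we need $\log Z_T$ to precision $o(\lambda)$ for trees with about $\lambda$ branches, that is, to precision $o(1)$ per branch.

## III. Scaling in the frozen regime

From now on $N$ is large and all shapes have $1\le n\le\lambda\log\lambda$. All estimates are uniform in the shape. The notation $\tilde O$ hides fixed powers of $\log\lambda$. We write $\phi(\mathcal F)$ for the measure of a set $\mathcal F$ under independent coordinates of density $\phi$.

A set of branches is *connected* if it is connected under the parent-child relation. Its highest branch is its *top*. The sites of a set of branches are those branches and their children.

### A. Repeated rules

For a set $S$ of rules, let $V(S)$ be the set of symbols occurring in them, and put $e(S)=|V(S)|-2|S|$.

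**Lemma 1.** *With high probability, every set $S$ of at most $\lambda^2$ rules satisfies*

$$\sum_{r\in S}\Big(\xi_r+\frac{\xi_r^2}{8\lambda}\Big)\le\lambda e(S)+8|S|\log\lambda. \tag{3}$$

*Proof.* The summand equals $g_r^2/2-2\lambda$, with $g_r$ standard normal. For $\theta=1-1/\lambda$ we have $\mathbb Ee^{\theta g_r^2/2}=\lambda^{1/2}$. So a set of $k$ rules on $v\le3k$ symbols violates Eq. (3) with probability at most $N^{-v}e^v\lambda^{k/2-8\theta k}$. There are at most $N^v(3\lambda^2)^{3k}$ such sets. The sum over $v$ and $k\ge1$ tends to zero. ∎

Consider a set $A$ of branches in a labelled forest. If it has $c$ components, it has $2|A|+c$ sites. Let $k_r$ be the multiplicity of rule $r$ on $A$, and define the layers $S_i=\{r:k_r\ge i\}$.

Let $n_b$ be the number of sites of $A$ labelled $b$. Let $\bar k_b$ be the largest multiplicity of a rule containing $b$, so that $\bar k_b\le n_b$. Since $\sum_i|S_i|=|A|$ and $\sum_i|V(S_i)|=\sum_b\bar k_b$,

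$$\sum_ie(S_i)=c-D,\qquad D=\sum_b(n_b-\bar k_b)\ge0. \tag{4}$$

Summing Eq. (3) over all layers gives, for every derivation $\tau$ and connected $A$,

$$\xi^\tau(A)+\frac1{8\lambda}\sum_{v\in A}(\xi^\tau_v)^2\le\lambda+8|A|\log\lambda. \tag{5}$$

Now take $A=T$ and sum only over $i\ge2$. With $S$ the set of rules of $\tau$, this gives

$$e^{H(\tau)}\le N^{1-e(S)}\lambda^{8(n-|S|)}e^{\xi(S)}. \tag{6}$$

By Eq. (2), the right side of Eq. (6) has mean at most $\lambda^{8n}N^{1-|V(S)|}$. There are at most $(2n+1)^{2n+1}$ patterns of equal labels, each realized by at most $N^{|V(S)|-1}$ derivations. There are at most $4^n$ shapes of size $n$. By Markov's inequality, with high probability

$$\sum_\tau e^{H(\tau)}\le e^{11\lambda\log^2\lambda}\quad\text{for all shapes.} \tag{7}$$

Let $\mathcal G$ be the event that Eqs. (3) and (7) hold.

Call $\tau$ *competitive* if $H(\tau)\ge-\lambda\log^3\lambda$. Call $z\in\mathbb R^T$ *feasible* if

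$$z(T)\ge-\lambda\log^3\lambda,\qquad\|z\|_2\le\lambda\log^2\lambda,\qquad z(A)\le\lambda+8|A|\log\lambda\ \text{ for all connected }A.$$

By Eq. (5), on $\mathcal G$ every competitive derivation has a feasible profile.

Given two derivations $\sigma,\tau$ on $T$, possibly equal, call a site $u$ *exceptional* if $\{\sigma_u,\tau_u\}$ meets $\{\sigma_w,\tau_w\}$ for some site $w\ne u$.

**Lemma 2** (Appendix A). *On $\mathcal G$, two competitive derivations on an irregular shape have $\tilde O(\lambda^{3/4})$ exceptional sites.*

### B. Profile entropy

Set

$$L=\lceil\lambda^{0.8}\rceil,\qquad\eta=\lambda^{0.4},\qquad\Lambda=\lambda+\lambda^{0.85},\qquad K=\log^2\lambda .$$

For each shape, fix a partition into $n_{\rm bl}=\tilde O(\lambda^{0.2})$ connected *blocks* of at most $2L$ branches. One is obtained by repeatedly cutting off a minimal subtree with at least $L$ remaining branches, and keeping any remainder as a last block.

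In a block $t$ with top $o$, let $U_v(z)$ be the sum of $z$ over $v$ and its descendants in $t$. The map $z\mapsto U$ preserves both volume and the lattice $(\eta\mathbb Z)^t$.

Let $\mathcal L_t$ be the set of lattice vectors with $U_o=0$ and $0\le U_v\le\Lambda$ for all $v$. Define

$$\pi_t=\sum_{\zeta\in\mathcal L_t}\prod_{v\in t}\eta\phi(\zeta_v),\qquad h_T=\sum_t\log\pi_t .$$

Thus $\pi_t$ is a discretized Gaussian excursion probability on the block. The term $\zeta=0$, and the bound $\sum_{z\in\eta\mathbb Z}\eta\phi(z)\le1+\eta\phi(0)$, give

$$\lambda^{-|t|}\le\pi_t\le e^{\lambda^{0.7}},\qquad|h_T|\le\lambda\log^2\lambda. \tag{8}$$

**Lemma 3** (Appendix B). *Let $B$ be a union of blocks, and let $E$ be a set of at most $\lambda^{0.76}$ branches. The set $\mathcal F$ of restrictions of feasible profiles to $B\setminus E$ satisfies*

$$\phi(\mathcal F)\le N^{o(1)}\prod_{t\subset B}\pi_t .$$

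Let $Q_T=\sum_{\tau\ \rm competitive}e^{H(\tau)}$. By Eqs. (7) and (8), on $\mathcal G$ the noncompetitive derivations contribute at most $N^{-10}e^{\beta h_T}$ to $Z_T$. Since $\beta>1$, on $\mathcal G$ we have

$$Z_T\le Q_T^\beta+N^{-10}e^{\beta h_T}. \tag{9}$$

### C. Good derivations

The lower bound uses a special family of shapes. Let $j=\lceil4\lambda/L\rceil$. An *arm* is a path of $j$ branches, each the right child of the previous one. The left subtree of each of them is a *bush*, an arbitrary shape with $L$ branches.

A *tripod* starts with an arm at the root. The right child of the last branch of this arm is a branch $v_*$. Each child of $v_*$ starts a further arm, which ends in a leaf. For a tripod we take as blocks the $3j$ bushes and the $3j+1$ remaining single branches.

Tripods have $n=3j(L+1)+1=(12+o(1))\lambda$ branches. There are $C_L^{3j}=4^nN^{-o(1)}$ of them, where $C_L$ is the Catalan number. A sentence therefore has a tripod shape with probability $N^{-\kappa+o(1)}$, and this shape is then uniform among tripods. We write $\langle\cdot\rangle$ for averages over independent uniform tripods.

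**Lemma 4** (Appendix D). *A uniform shape of any given size $n\le\lambda\log\lambda$ is irregular with high probability, and so is a uniform tripod. Moreover, $\langle e^{|T\cap T'|/4}\rangle=N^{o(1)}$.*

We use two kinds of *drift* $d\in\mathbb R^T$. The first is $d=0$, on any shape. The second is defined on tripods, for a fixed $0<s\le2$:

| Branch $v$ | $d_v$ |
|---|---|
| on the upper arm | $-\lambda/j$ |
| in an upper bush | $\lambda/(jL)$ |
| $v_*$ | $-s\lambda$ |
| on a lower arm | $0$ |
| in a lower bush | $s\lambda/(2jL)$ |

In both cases $d(T)=0$ and $d_v\le1/4$. The lower bushes repay the deficit at $v_*$. The upper arm serves to spread the label of $v_*$ over many symbols.

Put $y_t=\log\pi_t-\lambda^{0.75}$. Let $G_t$ be the set of $z\in\mathbb R^t$ with

$$y_t\le U_o\le y_t+1,\qquad K\le U_v\le\lambda-\lambda^{0.85}\ \ (v\ne o),\qquad\|z\|_\infty\le\lambda^{0.95}.$$

A profile $z$ is *good* if $z-d\in\prod_tG_t$. A derivation is good if all its labels are distinct and its profile is good. A good derivation has

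$$H(\sigma)=h_T+\tilde O(\lambda^{0.95}), \tag{10}$$

so it is competitive.

**Lemma 5** (Appendix B). *Every block satisfies $\phi(G_t+d)\ge\pi_te^{-\tilde O(\lambda^{0.7})}$, except for the block $\{v_*\}$ under the tripod drift.*

For that block, $G_t+d$ is a unit interval at $-s\lambda+O(\lambda^{0.75})$. Hence

$$\chi\equiv\phi(G_t+d)/\pi_t=N^{-s^2/8+o(1)}.$$

For zero drift put $\chi=1$.

By Eq. (2), a derivation with distinct labels satisfies

$$\mathbb P(\sigma\text{ good})\ge N^{-2n}\prod_te^{-y_t-1}\phi(G_t+d). \tag{11}$$

There are at least $N^{2n}/2$ such derivations. The expected number $M_T$ of good derivations therefore obeys

$$M_T\ge\chi\,e^{\lambda^{0.7}}. \tag{12}$$

### D. Overlaps

The next two estimates are proved in Appendix C. The first shows that good derivations rarely share rules.

**Lemma 6.** *Let $\sigma,\sigma'$ range over derivations on $T,T'$, where either both shapes have zero drift or both have the tripod drift.*

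*(a) Consider the pairs that share a rule, omitting in the tripod case those with the same rule at $v_*$. The sum of $\mathbb P(\sigma,\sigma'\text{ good})$ over these pairs is at most $e^{-\lambda^{0.6}}M_TM_{T'}$.*

*(b) The sum over the omitted pairs is at most $\chi^{-1}N^{-1-s}e^{|T\cap T'|/4}M_TM_{T'}$.*

The second shows that conditioning on a good derivation does not create a much better competitor.

**Lemma 7.** *Let $T$ be irregular.*

*(a) $\mathbb E[1_{\mathcal G}Q_T]\le N^{o(1)}e^{h_T}$. If $Q_T$ is restricted to derivations using a rule with $\xi_r\le-s\lambda$, the bound gains a factor $N^{-s^2/8}$.*

*(b) For either drift and any $\sigma$ with distinct labels, $\mathbb E[1_{\mathcal G}Q_T\mid\sigma\text{ good}]\le N^{o(1)}e^{h_T}$.*

## IV. Thermodynamics

### A. Free energy

We use Janson's form of Suen's inequality [15, Theorem 3]. Let $I_i$ be finitely many indicators, indexed by the vertices of a graph. Suppose that any two disjoint subfamilies with no edge between them are independent. Put

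$$\mu=\sum_i\mathbb EI_i,\qquad\Delta=\tfrac12\sum_i\sum_{k\sim i}\mathbb EI_iI_k,\qquad\delta_0=\max_i\sum_{k\sim i}\mathbb EI_k .$$

Then

$$\mathbb P\Big(\sum_iI_i=0\Big)\le\exp\Big[-\min\Big(\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta_0},\frac\mu2\Big)\Big].$$

Apply this with zero drift to the events "$\sigma$ is good", for $\sigma$ with distinct labels, joining two derivations when they share a rule. Eq. (12) gives $\mu\ge e^{\lambda^{0.7}}$, and Lemma 6 gives $\Delta\le e^{-\lambda^{0.6}}\mu^2$. A shared rule fixes at least two labels, so $\delta_0\le2n^2N^{-2}\mu$.

A given shape thus lacks a good derivation with probability at most $\exp(-e^{\lambda^{0.6}}/8)$. By a union bound and Eq. (10), with high probability

$$\max_\sigma H(\sigma)\ge h_T-\tilde O(\lambda^{0.95})\quad\text{for all shapes.} \tag{13}$$

**Theorem 2.** *For any sequence of irregular shapes, $\log Z_T=\beta h_T+o(\log N)$ in probability, and the Shannon entropy of $\mu_T$ is $o(\log N)$ in probability.*

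The first claim follows from Eq. (13), Eq. (9), Lemma 7(a) and Markov's inequality.

### B. Entropy

The first claim holds for every fixed $\beta>1$, with the same $h_T$. Choose $a<\alpha<1$, so that $\alpha\beta>1$. The Shannon entropy is at most the Rényi entropy of order $\alpha$, which is

$$\frac{\log Z_T(\alpha\beta)-\alpha\log Z_T(\beta)}{1-\alpha}=o(\log N).$$

This completes the proof of Theorem 2. ∎

In particular, the entropy per branch tends to zero on irregular shapes with $n\ge\log N$. The semi-annealed entropy rate in the frozen phase is instead of order one.

## V. Rule use in a large corpus

### A. Lower bound

Fix $0<s\le2$ and a small $\epsilon>0$, and write $\rho_s=\rho(1+s)=1+s-s^2/8$. Using the tripod drift, define a random measure on rules by

$$\nu(r)=\Big\langle M_T^{-1}\,\#\{\sigma\text{ good on }T:\ r_{v_*}(\sigma)=r\}\Big\rangle .$$

Its total mass has mean one. Derivations with no common rule are good independently, so Lemmas 4 and 6 give

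$$\mathbb E\Big(\sum_r\nu(r)\Big)^2\le1+o(1),\qquad\mathbb E\sum_r\nu(r)^2\le N^{-\rho_s+o(1)}.$$

Define $\nu'\le\nu$ by keeping only the irregular tripods with $Q_T\le N^\epsilon e^{h_T}$. Condition on each $\sigma$ being good, and apply Markov's inequality with Lemma 7(b). Together with Lemma 4, this gives

$$\mathbb E\Big[1_{\mathcal G}\sum_r\big(\nu(r)-\nu'(r)\big)\Big]\le o(1)+N^{-\epsilon+o(1)}.$$

Hence, with high probability, $\mathcal G$ holds and

$$\sum_r\nu'(r)\ge\tfrac12,\qquad\sum_r\nu'(r)^2\le N^{-\rho_s+\epsilon}. \tag{14}$$

Fix such a grammar. By Eqs. (9) and (10), every derivation counted by $\nu'$ has $\mu_T(\sigma)\ge N^{-\beta\epsilon-o(1)}$. Let $f_*(r)$ be the probability that a sentence has an irregular tripod shape and uses $r$ at $v_*$. Since $M_T\ge\chi$,

$$f_*(r)\ge N^{-\kappa-s^2/8-\beta\epsilon-o(1)}\,\nu'(r). \tag{15}$$

Let $m=\lceil N^\gamma\rceil$ and

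$$\theta=N^{\min(\gamma-\kappa,\,1+s)-s^2/8-2\beta\epsilon}.$$

Then $mf_*(r)\ge\theta\nu'(r)$ and $\theta\le N^{\rho_s-2\epsilon}$. Let $p_*\le p_{\rm irr}$ be the number of distinct rules seen at $v_*$ in the irregular tripods of the corpus. By Eq. (14), its mean is at least

$$\sum_r\big(1-e^{-\theta\nu'(r)}\big)\ge\frac\theta2-\frac{\theta^2}2N^{-\rho_s+\epsilon}\ge\frac\theta3 .$$

Each sentence contributes at most one rule to $p_*$. The events that two given rules are seen are therefore negatively correlated, and the variance of $p_*$ is at most its mean. So $p_*\ge\theta/6$ with high probability, provided $\theta\to\infty$.

Take $s=\gamma-\kappa-1$ if this is positive, and take $s$ small otherwise. For small $\epsilon$ this proves the lower bound of Theorem 1.

### B. Upper bound

For $\gamma\le1$ it suffices that $p_{\rm irr}\le m\lambda\log\lambda$. Otherwise put $s=\gamma-1$. The Gaussian tail bound gives

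$$\mathbb E\,\#\{r:\xi_r>-s\lambda\}\le N^{3-(4-s)^2/8}=N^{\rho_s}. \tag{16}$$

Let $\mathcal G'$ be the event that both $\mathcal G$ and Eq. (13) hold. On $\mathcal G'$,

$$\mu_T(\tau)\le e^{\beta(H(\tau)-\max H)}\le e^{H(\tau)-\max H}\le N^{o(1)}e^{H(\tau)-h_T},$$

and the noncompetitive derivations have total probability at most $N^{-9}$.

Let $f(r)$ be the probability, given the grammar, that a sentence is irregular and uses $r$. A derivation uses at most $\lambda\log\lambda$ rules, so Lemma 7(a) gives

$$\mathbb E\Big[1_{\mathcal G'}\sum_{r:\ \xi_r\le-s\lambda}f(r)\Big]\le N^{-s^2/8+o(1)}. \tag{17}$$

Therefore

$$\mathbb E[1_{\mathcal G'}\,p_{\rm irr}]\le N^{\rho_s}+mN^{-s^2/8+o(1)}=N^{\rho(\gamma)+o(1)}.$$

Markov's inequality completes the proof of Theorem 1. ∎

### C. Zipf's law

**Theorem 3.** *Let $f(r)$ be the probability that a sentence is irregular and uses rule $r$. For $1+\kappa<u\le3$ and $\delta>0$, with high probability,*

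$$N^{\rho(u-\kappa)-\delta}\le\#\{r:f(r)\ge N^{-u}\}\le N^{\rho(u)+\delta}.$$

*Proof.* The upper bound follows from Eqs. (16) and (17) with $s=u-1$.

For the lower bound, take $s$ slightly below $u-\kappa-1$. The measure $\nu'$ is supported on rules with $\xi_r\ge-s\lambda-o(\lambda)$. As in Eq. (16), with high probability there are at most $N^{\rho_s+\epsilon}$ of these. Rules with $\nu'(r)<N^{-\rho_s-2\epsilon}$ thus carry mass $o(1)$.

By Eq. (14) and Cauchy–Schwarz, at least $N^{\rho_s-\epsilon}/5$ rules remain. By Eq. (15), each of them has $f(r)\ge N^{-\kappa-1-s-O(\epsilon)}$, which exceeds $N^{-u}$ for small $\epsilon$. ∎

As $p_E\to1/2$, after $N\to\infty$, the frequency $N^{-u}$ therefore corresponds to the rank $N^{\rho(u)}$. The local Zipf exponent of this limiting curve is $1/\rho'(u)=4/(5-u)$. It runs from 1 to 2, at every temperature in the frozen phase. The semi-annealed curve starts instead at $1/\sqrt{8x}$.

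## VI. Conclusion

In model W with a deterministic surface layer, Eq. (1) cannot be extended to corpora of length $N^\gamma$ with $1+\kappa/(1-a)<\gamma\le3$. Lowering the temperature concentrates the measure on each tree, but the ground state changes from tree to tree. This variation alone supplies rules at nearly the critical rate.

The results have four limitations:

- The upper bounds are proved only for irregular sentences. We have not excluded that the rare repetitive shapes add still more rules.
- The two bounds differ by the shift $\kappa$, which we did not optimize.
- The estimates are asymptotic in $\log N$. They say nothing about constant factors at fixed $\ell/N$, or about simulations at $N=40$.
- The normalized model P is not covered. Nor is the sampler in the appendix of Ref. [6], which reweights shapes of a given length by their partition functions.

In model P every subtree has partition function one, so the exchange described in Section II is unavailable. We therefore expect, but have not proved here, that models P and W have different Heaps curves.

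## References

[1] H. S. Heaps, *Information Retrieval: Computational and Theoretical Aspects* (Academic Press, 1978).

[2] G. K. Zipf, *The Psycho-Biology of Language* (Houghton Mifflin, 1935).

[3] E. DeGiuli, Phys. Rev. Lett. **122**, 128301 (2019).

[4] K. Nakaishi and K. Hukushima, Phys. Rev. Research **4**, 023156 (2022).

[5] A. Giorlandino, E. De Giuli, and S. Goldt, "Phase structure of the Random Language Model," arXiv:2606.28103.

[6] E. De Giuli, "Scaling limit of the Random Language Model," arXiv:2606.28105.

[7] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[8] E. A. Hernandez Moreno and F. Cagnetta, "Grammar sparsity sets how transformers learn random languages," arXiv:2611.29692.

[9] E. Bolthausen and N. Kistler, Ann. Appl. Probab. **16**, 1 (2006).

[10] A. Bovier and I. Kurkova, Ann. Inst. H. Poincaré Probab. Statist. **40**, 439 (2004).

[11] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988).

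[12] M. Bramson, Comm. Pure Appl. Math. **31**, 531 (1978).

[13] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," Proc. FOCS (2008).

[14] D. J. Schwab, I. Nemenman, and P. Mehta, Phys. Rev. Lett. **113**, 068102 (2014).

[15] S. Janson, "New versions of Suen's correlation inequality," Random Struct. Algorithms **13**, 467 (1998).

## Appendix A: Counting repeated symbols

We prove Lemma 2. Form the layers $S_i$ of the forest consisting of two copies of $T$, labelled by $\sigma$ and $\tau$. Write $e_i=e(S_i)$, with positive and negative parts $e_i^\pm$.

By Eq. (3), $\lambda e_i\ge\xi(S_i)-8|S_i|\log\lambda$. Both profiles are feasible, so their $\ell^1$ norms are $\tilde O(\lambda^{3/2})$. Hence $\sum_ie_i^-=\tilde O(\lambda^{1/2})$, and Eq. (4) gives

$$D+\sum_ie_i^+=\tilde O(\lambda^{1/2}). \tag{A1}$$

The *slot* of a nonroot site of the forest is its parent's rule together with its side, left or right. Each root has a slot of its own. For a symbol $b$, let $k_{b,1}\ge k_{b,2}\ge\cdots$ count the sites labelled $b$ in each slot. Call a site an *entry* if it is a root or is not in the first slot of its label. Let $J$ be the number of entries.

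Put $F(k)=k\log k$, with $F(0)=0$. Since $k_{b,l}\le n_b/2$ for $l\ge2$,

$$(J-2)\log2\le\sum_{b,l}k_{b,l}\log\frac{n_b}{k_{b,l}}=\sum_bF(n_b)-2\sum_rF(k_r).$$

The right side equals

$$\sum_b\big[F(n_b)-F(\bar k_b)\big]+\sum_i\big[F(i)-F(i-1)\big]e_i .$$

In the relevant range, the increments of $F$ are nonnegative and $O(\log\lambda)$. Eq. (A1) therefore gives $J=\tilde O(\lambda^{1/2})$.

Suppose that distinct sites $u,w$ of $T$ carry the same symbol, each in one of the two copies. Walk upward from both at once. While neither current site is an entry, they occupy the same slot. They are then on the same side of their parents, and the parents carry equal labels.

Stop when an entry is reached. The two paths spell the same word, and their upper ends are distinct because $u\ne w$. So $u$ or $w$ is an echo below an entry.

Let $E_0$ be the set of all echoes below entries, so that $|E_0|\le J\lambda^{1/4}$. We have shown that each symbol is carried by at most one site outside $E_0$. An exceptional site outside $E_0$ must therefore carry one of the at most $2|E_0|$ symbols found on $E_0$. Hence there are at most $3|E_0|=\tilde O(\lambda^{3/4})$ exceptional sites. ∎

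## Appendix B: Gaussian volumes

### 1. Feasible profiles

We prove Lemma 3. Given a feasible $z$, round every $U_v(z)$ up to $\eta\mathbb Z$. This defines a lattice profile $\zeta$ with $|\zeta_v-z_v|\le2\eta$ and $\zeta(t)\ge z(t)$ for each block.

For connected $A\subset t$, the sum over $A$ is the value of $U$ at its top minus a sum of other values of $U$. Hence $\zeta(A)\le z(A)+\eta\le\Lambda$. Feasibility then gives

$$\sum_t|\zeta(t)|=\tilde O(\lambda^{1.2}),\qquad\sum_{v\in E}|\zeta_v|=\tilde O(\lambda^{1.38}),\qquad\sum_v\frac{|z_v^2-\zeta_v^2|}{8\lambda}=\tilde O(\lambda^{0.9}). \tag{B1}$$

The vectors on $B$ that round to a given $\zeta$ form the image of a cube of side $\eta$ under the map $U\mapsto z$. Each column of the matrix of this map has one entry $1$ and at most one entry $-1$, so all its minors are $0$ or $\pm1$.

The volume of a linear image of the unit cube is the sum of the absolute values of the maximal minors. So the projection of our cell on $B\setminus E$ has volume at most $n^{|E|}\eta^{|B\setminus E|}$. With Eq. (B1),

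$$\phi(\mathcal F)\le N^{o(1)}\sum_\zeta\prod_{v\in B\setminus E}\eta\phi(\zeta_v), \tag{B2}$$

where the sum is over the lattice profiles on $B$ that arise in this way. We now move each of them into $\prod_{t\subset B}\mathcal L_t$, in two steps.

*Step 1.* In each block define, from the bottom up,

$$U'_v=\max\Big(0,\ \zeta_v+\sum_{u\text{ child of }v\text{ in }t}U'_u\Big).$$

This is the maximum of $\zeta(A)$ over sets $A\subset t$ that are empty or connected with top $v$. Hence $0\le U'_v\le\Lambda$.

The corresponding profile $\zeta'$ has either $\zeta'_v=\zeta_v$ or $\zeta_v<\zeta'_v\le0$. On the block, $\|\zeta'-\zeta\|_1=U'_o-\zeta(t)\le\Lambda+|\zeta(t)|$.

*Step 2.* Regard $U'_v/\eta$ as an integer flow from $v$ to its parent, and decompose it into unit upward paths. Exactly $|\zeta'_v|/\eta$ paths start at $v$ if $\zeta'_v>0$, or end at $v$ if $\zeta'_v<0$. Exactly $U'_o/\eta$ paths leave the block.

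Delete the paths that leave the block or have an endpoint in $E$. The resulting profile $\zeta''$ lies in $\mathcal L_t$, vanishes on $E$, and satisfies $|\zeta''_v|\le|\zeta_v|$.

By Eq. (B1), $\|\zeta''-\zeta\|_1/\eta=\tilde O(\lambda^{0.98})$ on all of $B$. Each $\zeta''$ thus has at most $(2n+1)^{\tilde O(\lambda^{0.98})}=N^{o(1)}$ preimages. Also,

$$\prod_{v\in B\setminus E}\eta\phi(\zeta_v)\le\lambda^{|E|}\prod_{v\in B}\eta\phi(\zeta''_v).$$

Substitution in Eq. (B2) proves the lemma. ∎

### 2. Good profiles

We prove Lemma 5. Vectors with $\|\zeta\|_\infty>\lambda^{0.95}/2$ contribute at most $e^{-\lambda^{0.9}/40}$ to $\pi_t$. By Eq. (8), the others contribute at least $\pi_t/2$.

Let $c=1-\lambda^{-0.1}$. To each remaining $\zeta\in\mathcal L_t$ associate the box

$$U_o\in[y_t,y_t+1],\qquad U_v\in cU_v(\zeta)+[K,K+c\eta)\quad(v\ne o).$$

These boxes are disjoint and lie in $G_t$. Each has volume $(c\eta)^{|t|-1}=\eta^{|t|}e^{-O(\lambda^{0.7})}$.

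On the blocks in question, $\|d\|_2\le L$. So every point of the box shifted by $d$ has the form $c\zeta+u$, with $\|u\|_2^2=\tilde O(\lambda^{1.6})$. By convexity,

$$\|c\zeta+u\|_2^2\le\|\zeta\|_2^2+\frac{\|u\|_2^2}{1-c}.$$

The Gaussian density on the shifted box is therefore at least $e^{-\tilde O(\lambda^{0.7})}\prod_v\phi(\zeta_v)$. Summing over $\zeta$ proves the lemma. ∎

## Appendix C: Counting overlaps

### 1. Weight of an overlap

For connected $A$, let $\partial A$ be the set of branches outside $A$ whose parent is in $A$, and put

$$w(A)=e^{-\lambda^{0.7}-K|\partial A|}.$$

For general $A$, let $w(A)$ be the product over its components. Let $c(A)$ be the number of components, and $c'(A)$ the number that do not contain the root.

A connected set is determined by its top and its boundary. The sum of $w$ over connected sets is thus at most $ne^{-\lambda^{0.7}}(1+e^{-K})^n\le2ne^{-\lambda^{0.7}}$. Consequently,

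$$\sum_{A\ne\emptyset}2(\lambda\log\lambda)^{c(A)}w(A)\le e^{-\lambda^{0.6}}. \tag{C1}$$

We claim that every good profile $z$ and every $A\subset T$ satisfy

$$e^{z(A)}\prod_{t\cap A\ne\emptyset}\frac{e^{\lambda^{0.72}}}{\pi_t}\le N^{c'(A)}w(A). \tag{C2}$$

We also claim that, under the tripod drift, if $v_*$ lies in a component $A_*$ of $A$, then the right side may be multiplied by $N^{-1-s}e^{|A_*|/4}$.

The factors in the product are at least one, so we may assume that $A$ is connected. Consider a block $t$ that meets $A$. The sum $(z-d)(A\cap t)$ is the value of $U(z-d)$ at the top of $A\cap t$, minus its values on $\partial A\cap t$. Each subtracted value is at least $K$. All but at most $n_{\rm bl}$ elements of $\partial A$ occur in this way.

*Case 1: the top of $A$ is not the top of a block.* Then $c'(A)=1$. Apart from drift and boundary terms, the block containing this top contributes at most $\lambda-\lambda^{0.85}+\tilde O(\lambda^{0.8})$ to the logarithm of the left side of Eq. (C2). Each other block contributes at most $1+\lambda^{0.72}-\lambda^{0.75}<0$. Also $d(A)\le L$, since under the tripod drift $A$ lies in one bush. This gives Eq. (C2).

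*Case 2: the top of $A$ is the top of a block.* Every block meeting $A$ now contributes at most $1+\lambda^{0.72}-\lambda^{0.75}$. The logarithm of the left side is therefore at most $d(A)+\log w(A)$.

It remains to bound the tripod drift. If the top of $A$ is on the upper arm or equals $v_*$, then every bush meeting $A$ is offset by a negative drift inside $A$, so $d(A)\le0$. Otherwise $c'(A)=1$ and $d(A)\le\max(\lambda/j,s\lambda/2)\le\lambda$. This gives Eq. (C2).

Finally, suppose $v_*\in A$, which falls under Case 2. If $A$ also contains the root, it contains the whole upper arm. In either case

$$d(A)\le\lambda c'(A)-(1+s)\lambda+|A|/4,$$

which is the second claim.

### 2. Two good derivations

We prove Lemma 6. Take $\sigma,\sigma'$, each with distinct labels. Let $A\ne\emptyset$ be the set of branches at which $\sigma$ uses a rule of $\sigma'$.

Condition on the weights of the rules of $\sigma'$. This fixes the profile $z$ of $\sigma$ on $A$, and we may assume that it extends to a good profile. A good profile has total at least $\sum_ty_t$. By Eq. (2), the conditional probability that $\sigma$ is good is at most

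$$N^{-2(n-|A|)}\,e^{z(A)-\sum_ty_t}\prod_{t\cap A=\emptyset}\phi(G_t+d).$$

Divide by Eq. (11), and apply Lemma 5 and Eq. (C2). The factors $e^{\lambda^{0.72}}$ absorb both the errors of Lemma 5 and the factor $e^{n_{\rm bl}}$. We obtain

$$\mathbb P(\sigma,\sigma'\text{ good})\le\mathbb P(\sigma\text{ good})\,\mathbb P(\sigma'\text{ good})\,N^{2|A|+c'(A)}w(A).$$

Under the tripod drift, when $v_*\in A$, the right side carries the additional factor $\chi^{-1}N^{-1-s}e^{|A_*|/4}$.

Each symbol heads at most one rule of $\sigma'$. The labels on a component of $A$ are therefore determined by the label of its top, for which there are at most $\lambda\log\lambda$ choices. So, given $\sigma'$, the fraction of the $\sigma$ with distinct labels that have overlap $A$ is at most

$$2(\lambda\log\lambda)^{c(A)}N^{-2|A|-c'(A)}.$$

In a good derivation with the tripod drift, $v_*$ is the only branch whose weight is not $O(\lambda^{0.95})$. For two good derivations, $v_*\in A$ thus means that they use the same rule at $v_*$. Following parent and child labels from $v_*$ then shows that $A_*\subset T\cap T'$. Summing over $A$ with Eq. (C1) proves both parts. ∎

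### 3. Competitors

We prove Lemma 7, beginning with (b). Condition on the weights of the rules of $\sigma$, which form a good profile $z$. By Lemma 2, we need only sum over those $\tau$ for which the pair $\sigma,\tau$ has $\tilde O(\lambda^{3/4})$ exceptional sites. This is a condition on labels alone. For such a $\tau$, let:

- $S$ be its set of rules;
- $A$ be the set of branches at which $\sigma$ uses a rule of $S$;
- $B$ be the union of the blocks that do not meet $A$;
- $E$ be the set of branches that are exceptional sites.

Then $n-|S|\le|E|$. The rule of $\tau$ at a branch of $B\setminus E$ is used nowhere else by $\tau$, and nowhere by $\sigma$.

Apply Eq. (6), keeping the condition that the profile of $\tau$ on $B\setminus E$ lies in $\mathcal F$. Integrate over the $|S|-|A|$ unconditioned weights, using Eq. (2) and Lemma 3. The contribution of $\tau$ is at most

$$N^{1-|V(S)|+2|A|+o(1)}\,e^{z(A)}\prod_{t\subset B}\pi_t\ \le\ N^{1-|V(S)|+2|A|+c'(A)+o(1)}\,e^{h_T}w(A), \tag{C3}$$

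where the last step is Eq. (C2).

Next we count the $\tau$ with given $A$ and $|V(S)|$. The sites of $A$, together with the root, number $2|A|+c'(A)+1$. Call their $\sigma$-labels *known*. All known symbols occur in $\tau$.

A nonexceptional site $u$ has a known $\tau$-label exactly when it is one of these sites, and then $\tau_u=\sigma_u$. In any case its label occurs nowhere else in $\tau$. Hence $\tau$ is specified by three pieces of data:

1. the set of exceptional sites;
2. for each of them, either its known symbol or the first site with the same $\tau$-label;
3. the values of the remaining $|V(S)|-2|A|-c'(A)-1$ symbols.

The first two have $N^{o(1)}$ possibilities. The third cancels the power of $N$ in Eq. (C3), up to $N^{o(1)}$. Summing over $|V(S)|\le2n+1$, and over $A$ with Eq. (C1), proves (b).

For (a), apply Lemma 2 to the pair $\tau,\tau$. Repeat the argument without conditioning, with $A=\emptyset$, $B=T$, and the root label as the only known symbol.

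To impose a rule of weight at most $-s\lambda$, sum over the branch at which it is used, and add that branch to $E$. The rule is then not used on $T\setminus E$. Its integral contributes the factor $\int_{-\infty}^{-s\lambda}\phi(z)\,dz\le N^{-s^2/8}$. ∎

## Appendix D: Typical shapes

We prove Lemma 4. A uniform shape of size $n$ is a Galton–Watson tree with branching probability $1/2$, conditioned on an event of probability of order $n^{-3/2}$. Let $R=\lceil\lambda^{0.01}\rceil$. We bound bad events in the first $n$ generations of the unconditioned tree by $\lambda^{O(1)}e^{-\Omega(R)}$, and such bounds survive the conditioning. Each generation has one site on average.

*Repeated words.* Consider distinct addresses $z\alpha$ and $z\alpha'$ with longest common prefix $z$ and $|\alpha|\le|\alpha'|$. Both are sites with probability at most $2^{1-|z|-|\alpha|-|\alpha'|}$.

Suppose that their last $R$ letters agree. Then each of the last $R$ letters of $z\alpha'$ is a copy of a specified earlier letter of the string $z\alpha\alpha'$. For given lengths, this leaves at most a fraction $2^{-R}$ of all strings. The expected number of pairs of distinct downward paths of length $R$ with the same word is thus at most $2(n+1)^32^{-R}$.

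*Growth.* The offspring generating function maps $1+\theta$ to $1+\theta+\theta^2/2$. Starting from $\theta=1/(4R)$, the first $2R$ iterates stay at most $1/(2R)$. So for $g\le2R$, generation $g$ below a given site has more than $R^2$ members with probability at most $2e^{-R/5}$. With high probability, every site therefore has $O(R^3)$ descendants within $2R$ generations.

Together, these two facts show that a uniform shape has $O(R^3)$ echoes below each site, with high probability.

*Tripods.* The bushes are independent uniform shapes, and the preceding bounds hold for all of them at once. A fixed word of length $R$ occurs in a given bush with probability at most $\lambda^{O(1)}2^{-R}$. With high probability, then, no word of length $R$ read inside a bush is read along any other path that lies inside a bush or entirely outside the bushes.

Any downward path of length $2R$ has either its first $R$ edges outside the bushes or its last $R$ edges in one bush. So the path leading to an echo cannot end with $2R$ edges inside a bush. Every echo below $u$ therefore lies outside the bushes, or within $2R$ generations of a bush root, or within $2R$ generations of $u$ inside a bush. There are $O(jR^3)=O(\lambda^{0.23})$ such sites, and the tripod is irregular.

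*Intersections.* The intersection of two independent unconditioned trees is a Galton–Watson tree with branching probability $1/4$. It has $k$ branches with probability at most $(3/4)^k$. Since $e^{1/4}<4/3$, the mean of $e^{|t\cap t'|/4}$ over two independent bushes is $O(L^3)$, where $L^3$ is the cost of conditioning both sizes. Hence

$$\big\langle e^{|T\cap T'|/4}\big\rangle\le e^{(3j+1)/4}\,O(L^3)^{3j}=N^{o(1)}.\qquad∎$$
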